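# Generic uniqueness of positive spherical maxima, up to symmetry, in dimension at most five

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\Omega\subset\mathbf R^n$, $n\ge 2$, be a *domain*, by which we always mean a bounded connected open set with $C^\infty$ boundary. Let $X=W^{1,2}_0(\Omega)$, with $\|u\|^2=\int_\Omega|\nabla u|^2dx$. Given a Lipschitzian function $f$ on $[0,+\infty[$, continued by the constant $f(0)$ to the left of $0$, put
$$J_f(u)=\int_\Omega\Big(\int_0^{u(x)}f(t)\,dt\Big)dx\ ,\qquad \gamma_f(r)=\sup_{\|u\|^2=r}J_f(u)\ .$$
If $f(0)>0$, each global maximum of $J_f$ on the sphere $\|u\|^2=r$ is a positive solution of
$$-\Delta u=\lambda f(u)\ \text{ in }\Omega\ ,\qquad u_{|\partial\Omega}=0\tag{$P_\lambda$}$$
for some $\lambda>0$, called its *multiplier*.

In the theory of Schechter and Tintarev [20], uniqueness of this maximum produces a continuous branch of solutions. Ricceri [16] proved uniqueness for small $r$, and in [18] he studied when the maxima on a sphere share their multiplier. For large $r$, the uniqueness results known to us need special structure, such as unique positive solvability of $(P_\lambda)$ [17], or a power nonlinearity on a convex plane domain [9], [6], [1].

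The symmetries of $\Omega$ carry maxima to maxima. We ask whether, on an arbitrary domain, they are the only cause of non-uniqueness that persists under perturbations of $f$ and $r$.

The answer is yes exactly when $n\le5$. In these dimensions, for every domain and a generic $f$ with $f(0)>0$, every sphere carries at most two maxima up to symmetry, and all but countably many spheres carry only one (Theorem 1). For $n\ge6$ this remains true under a condition at one boundary point, but it is false in general (Theorem 3).

The earlier genericity theorems for $(P_\lambda)$ known to us vary the domain or $x$-dependent data [19], [2], or concern $n=1$ [4]. Here only a function of one variable is varied. Convexity arguments like those of Mañé [11] and of Bernard and Contreras [3] then give just linear relations between the distribution functions of the maxima. Our main step is to show that, if $f$ is nowhere smooth and $n\le 5$, non-congruent positive solutions have linearly independent distribution functions (Theorem 2).

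As an application, we prove that the numbers $\gamma_f(r)$, for one $r$ and an open set of functions $f$, determine $\Omega$ when $n\le5$, and need not do so when $n\ge6$ (Theorem 4).

## 2. The main result

Let $E_0$ be the Banach space of Lipschitzian functions on $[0,+\infty[$, with the norm $|f(0)|+\mathrm{Lip}(f)$. For $1\le k\le\infty$, let $E_k$ be the space of $C^k$ functions whose derivatives of positive order up to $k$ are bounded, with its natural complete topology. Put $E_k^+=\{f\in E_k:f(0)>0\}$. We write $M(f,r)$ for the set of global maxima of $J_f$ on the sphere $\|u\|^2=r$.

A *rigid motion* is any isometry of $\mathbf R^n$. Two functions $u:\Omega\to\mathbf R$ and $v:\Omega'\to\mathbf R$ are *congruent* if $R(\Omega)=\Omega'$ and $u=v\circ R$ for some rigid motion $R$. The *orbit* of $u\in X$ is the compact set of all elements of $X$ congruent to $u$.

If $n\le5$, we call every domain *admissible*. If $n\ge6$, we call $\Omega$ admissible when, at some point of $\partial\Omega$, the differentials of the functions $\mathrm{tr}\,A^j$ ($j\ge1$) span a space of dimension at least $n-2$. Here $A$ is the shape operator of $\partial\Omega$.

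**THEOREM 1.** - *Let $\Omega$ be an admissible domain (in particular, any domain if $n\le5$) and let $0\le k\le\infty$. Then, for every $f$ in a residual subset of $E_k^+$, the following properties hold for all $r>0$:*

*(i) two elements of $M(f,r)$ have the same multiplier if and only if they are congruent;*

*(ii) $M(f,r)$ consists of one orbit if $\gamma_f$ is differentiable at $r$, and of exactly two orbits otherwise. The second case occurs for at most countably many $r$.*

Theorem 1 rests on a rigidity theorem, proved in Section 3. Call $f$ *rough* if, for some $t_0>0$, it is of class $C^\infty$ on no open subinterval of $]0,t_0[$. For a positive function $u$ on $\Omega$, let $\mu_u(t)$ be the measure of $\{x\in\Omega:u(x)<t\}$.

**THEOREM 2.** - *Let $f\in E_0^+$ be rough. For $i=1,\dots,N$, let $u_i$ be a positive classical solution of $-\Delta u=f(u)$ in an admissible domain $\Omega_i\subset\mathbf R^n$, vanishing on $\partial\Omega_i$. If the $u_i$ are pairwise non-congruent, then $\mu_{u_1},\dots,\mu_{u_N}$ are linearly independent on $]0,\varepsilon[$ for every $\varepsilon>0$.*

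Two elementary propositions are also needed. The first is essentially contained in [20] and [16].

**PROPOSITION 1.** - *Let $f\in E_0^+$ and $r>0$.*

*(a) $M(f,r)$ is nonempty and is the set of maxima of $J_f$ on the ball $\|u\|^2\le r$. Each $u\in M(f,r)$ is a positive classical solution of $(P_\lambda)$ with $\lambda=\lambda(u)=r/\int_\Omega f(u)u\,dx>0$.*

*(b) If $f_j\to f$ in $E_0$, $r_j\to r$ and $u_j\in M(f_j,r_j)$, then a subsequence converges, in $X$ and uniformly, to an element of $M(f,r)$. The multipliers converge too.*

*(c) Let $g\in C_c^\infty(]0,1[)$. On each bounded open rectangle in $]0,+\infty[\times\mathbf R$, the function $\Gamma(\tau,s)=\gamma_{f+sg}(\tau^2)+C(\tau^2+s^2)$ is convex for a suitable $C$, and*
$$\big(\tau/\lambda(u),\,J_g(u)\big)+2C(\tau,s)\in\partial\Gamma(\tau,s)\quad\text{for all }u\in M(f+sg,\tau^2)\ .$$

*(d) $\gamma_f$ is differentiable at $r$ if and only if all elements of $M(f,r)$ have the same multiplier. This fails for at most countably many $r$.*

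PROOF. The functional $J_f$ is sequentially weakly continuous, and $J_f'$ is Lipschitzian and never zero ([16], Section 3). So its maximum on the ball is attained, only on the sphere, and with a positive multiplier. Since $f>0$ near $]-\infty,0]$, regularity theory and the maximum principle give (a).

In (b), a weak limit of $u_j$ maximizes $J_f$ on the ball. It therefore lies on the sphere, and the convergence is strong. The rest follows from the formula for $\lambda(u)$ and elliptic estimates.

For (c), note that $\gamma_{f+sg}(\tau^2)$ is the maximum over $\|v\|=1$ of the functions $(\tau,s)\mapsto J_f(\tau v)+sJ_g(\tau v)$. Their gradients have a common Lipschitz constant $2C$ on the rectangle. For $v=u/\tau$, the gradient at $(\tau,s)$ is $(\tau/\lambda(u),J_g(u))$.

Finally, take $g=0$. The one-sided derivatives of a convex function are limits of subgradients at nearby points. By (b), they are therefore produced by elements of $M(f,r)$, and (d) follows. △

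**PROPOSITION 2.** - *Let $\Gamma$ be convex on an open rectangle of $\mathbf R^2$. Then, for almost every $s$ and for every $\tau$, the set $\partial\Gamma(\tau,s)$ lies in a non-vertical line.*

PROOF. A convex plane set lying in no such line contains a vertical segment. Fix rationals $\beta_1<\beta_2$, and consider the triples $(\tau,s,a)$ such that $(a,\beta_1),(a,\beta_2)\in\partial\Gamma(\tau,s)$. For two of them, the monotonicity of $\partial\Gamma$ gives
$$(\beta_2-\beta_1)|s'-s|\le(a'-a)(\tau'-\tau)\le\tfrac14\,|(a'+\tau')-(a+\tau)|^2\ .$$
So $s$ is a function of $a+\tau$ satisfying a Hölder condition with exponent $2$. The range of such a function has measure zero. △

*Proof of Theorem 1.* Fix $f\in E_0^+$ and an integer $q\ge1$. Let $Y_q$ be the closure of $C_c^\infty(]0,1[)$ in the $C^q$ norm. We first show that $f+g$ satisfies (i) and (ii) for all $g$ in a residual subset of $Y_q$.

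For an open interval $I\subset\,]0,1[$, the set of $g$ with $f+g\in C^\infty(I)$ is empty or is a translate of $Y_q\cap C^\infty(I)$. The latter is covered by the closed nowhere dense sets on which $g^{(q)}$ has Lipschitz constant at most $j$ on the middle third of $I$. Using intervals with rational endpoints, we see that
$$f+g\ \text{ is rough for all }g\text{ in a residual subset of }Y_q\ .\tag{1}$$

Choose a sequence $g_i\in C_c^\infty(]0,1[)$ dense in $Y_q$, and put
$$K_i(g,r)=\{(1/\lambda(u),J_{g_i}(u)):u\in M(f+g,r)\}\ .$$
Let $N_{ij}$ be the set of $g\in Y_q$ such that, for some $r\in[1/j,j]$, the set $K_i(g,r)$ contains either two points on a vertical line at distance at least $1/j$, or the vertices of a triangle of area at least $1/j$. By Proposition 1(b), $N_{ij}$ is closed. By Propositions 1(c) and 2, it meets each line with direction $g_i$ in a null set. So it is nowhere dense.

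Take $g$ outside all the $N_{ij}$, with $f+g$ rough. Every $K_i(g,r)$ then lies in a non-vertical line. Let $u_1,\dots,u_N\in M(f+g,r)$, and suppose that
$$\sum_a c_a=\sum_a c_a/\lambda(u_a)=0\ .\tag{2}$$
Then $\sum_a c_aJ_{g_i}(u_a)=0$ for all $i$. For positive $u$ and $h\in Y_q$, we have
$$J_h(u)=\int_0^1h(t)\big(|\Omega|-\mu_u(t)\big)dt\ ,\tag{3}$$
and $\mu_u$ is left continuous. Hence $\sum_a c_a\mu_{u_a}=0$ on $]0,1[$.

The function $v_a(x)=u_a(x/\sqrt{\lambda(u_a)})$ solves $-\Delta v=(f+g)(v)$ in the admissible domain $\sqrt{\lambda(u_a)}\,\Omega$, and $\mu_{v_a}$ is a positive multiple of $\mu_{u_a}$. By Theorem 2, whenever (2) has a non-zero solution, two of the $v_a$ are congruent.

For $N=2$ this proves (i), since congruent maxima clearly have the same multiplier. For $N=3$ it shows that there are at most two multipliers, because distinct dilates of $\Omega$ are not congruent. Now (ii) follows from Proposition 1(d).

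To pass to $E_k^+$, let $C_j$ be the set of $f\in E_0^+$ such that, for some $r\in[1/j,j]$, the set $M(f,r)$ contains either two elements with the same multiplier whose orbits are at distance at least $1/j$, or three elements whose multipliers differ pairwise by at least $1/j$. Every $f$ outside $\bigcup_j C_j$ satisfies (i) and (ii), and $C_j$ is closed in $E_0^+$ by Proposition 1(b).

By what we have shown, for any $f\in E_k^+$ and any $q$ there is an arbitrarily small $g\in Y_q$ with $f+g\notin C_j$. Since $C_j$ is closed, we may take $g\in C_c^\infty(]0,1[)$. Thus $C_j\cap E_k^+$ is nowhere dense in $E_k^+$. △

REMARK 1. - On every domain, the second case in (ii) really occurs. Let $w\in X$ solve $-\Delta w=1$, and put $r_1=\|w\|^2$. Fix $h>\max w$. Since the sphere contains unbounded functions, we can choose $f_1\in E_\infty^+$ equal to $1$ on $[0,h]$ and so large further on that $w\notin M(f_1,r_1)$.

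A maximum $u$ with $\max u\le h$ is a multiple of $w$. So $\max u\ne h$ for all $r\le r_1$, and $\max u>h$ for $r=r_1$. For small $\lambda>0$, the function $\lambda w$ minimizes the strictly convex functional $\frac12\|\cdot\|^2-\lambda J_{f_1}$. Hence $\max u<h$ for some small $r=r_0$. By Proposition 1(b), these facts persist on $[r_0,r_1]$ for all $f$ near $f_1$. By connectedness, for each such $f$ some sphere carries both a maximum with $\max u<h$ and one with $\max u>h$.

REMARK 2. - Roughness cannot be omitted from Theorem 2. For $f=1$, the solution on an ellipsoid with semi-axes $a_i$ has $\mu_u(t)=|\Omega|\big(1-(1-2t\sum a_i^{-2})^{n/2}\big)$ for small $t$. So ellipsoids with the same $\sum a_i^{-2}$ give proportional functions.

## 3. The rigidity theorem

We regard the level sets of a solution as a trajectory of a Hamiltonian system in which the level is the time and $f$ is a control. Taking iterated Poisson brackets of an observed quantity is a classical device for finite-dimensional control systems ([13], Chapter 12). Here a single rough control makes all these brackets observable.

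We begin with the regularity of level sets, which in the interior is due to Nadirashvili [12].

**PROPOSITION 3.** - *Let $f\in E_0^+$ and let $u$ be a positive classical solution of $(P_1)$. For small $t\ge0$, the set $\Sigma_t=\{u=t\}$ is a smooth compact hypersurface on which $p=\frac12|\nabla u|^2$ is smooth and positive. Written as graphs over $\partial\Omega$, the pairs $(\Sigma_t,p)$ form a $C^1$ curve in $C^\infty(\partial\Omega)\times C^\infty(\partial\Omega)$.*

PROOF. We have $u\in C^{2,\alpha}(\overline\Omega)$, and $\nabla u\ne0$ on $\partial\Omega$ by Hopf's lemma. In smooth collar coordinates $(y,s)$, with $y\in\partial\Omega$, we can write $\Sigma_t=\{s=\rho(y,t)\}$ with $\rho\in C^{2,\alpha}$. The identity $u(y,\rho(y,t))=t$ turns the problem into
$$\sum a_{ij}(y,\rho,D\rho)D_{ij}\rho+a(y,\rho,D\rho)=f(t)\ ,\qquad\rho(y,0)=0\ ,$$
an elliptic equation in $(y,t)$ with smooth $a_{ij}$ and $a$. Difference quotients in $y$ annihilate the right-hand side. The Schauder estimates up to $t=0$ then give, by induction, $\partial_y^\beta\rho\in C^{2,\alpha}$ for every $\beta$. Finally, $p$ is a smooth function of $(y,\rho,D\rho)$. △

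A *state* is a pair $(\Sigma,p)$, where $\Sigma$ is a smooth compact hypersurface with unit normal $\nu$ and $p$ is a smooth positive function on $\Sigma$. Put $A=d\nu$ and $H=\mathrm{tr}\,A$. A *density* is a finite sum of terms, each of which is $\psi(p)$ times a complete contraction of covariant derivatives of $A$ and $p$. Derivatives of order zero and the empty contraction are allowed. The letter $\psi$ always denotes an element of $C^\infty(]0,+\infty[)$.

A variation of a state is described by the normal speed $V$ and by the rate of change $P$ of $p$ along normal trajectories. The metric varies by $2VA$, and $A$ varies by $-\nabla^2V-VA^2$. Integrating by parts, we obtain for each density $a$ two densities $\mathcal Ea$ and $\mathcal Pa$ such that
$$\delta\int_\Sigma a=\int_\Sigma(V\,\mathcal Ea+P\,\mathcal Pa)\ .$$
For example, $\mathcal E\psi(p)=\psi(p)H$ and $\mathcal P\psi(p)=\psi'(p)$. Put $\{a,b\}=\mathcal Pa\,\mathcal Eb-\mathcal Ea\,\mathcal Pb$. Then
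$$\int_\Sigma\{\{a,b\},c\}=\int_\Sigma\big(\{a,\{b,c\}\}-\{b,\{a,c\}\}\big)\ ,\tag{4}$$
$$\int_\Sigma\mathcal P\{a,b\}=\int_\Sigma\big(\{\mathcal Pa,b\}+\{a,\mathcal Pb\}\big)\ .\tag{5}$$

To see this, take tubular coordinates $(y,s)$ in which Lebesgue measure is $dy\,ds$, and write nearby hypersurfaces as $s=\rho(y)$. Then $V\,d\sigma=\delta\rho\,dy$ and $P=\delta p-V\langle\tau,\nabla p\rangle$, where the tangent field $\tau$ depends only on the state. In the canonical Poisson bracket of $\int a$ and $\int b$ in the variables $(\rho,p)$, the terms containing $\tau$ cancel, and what remains is $\int\{a,b\}$. So (4) is the Jacobi identity ([14], Chapter 7). Identity (5) expresses that adding a constant to $p$ preserves the bracket.

For the level sets of a solution, with $\nu=\nabla u/|\nabla u|$, we have $V=(2p)^{-1/2}$ and $P=u_{\nu\nu}=-H\sqrt{2p}-f(t)$. Hence
$$\frac d{dt}\int_{\Sigma_t}a=\int_{\Sigma_t}\{\sqrt{2p},a\}-f(t)\int_{\Sigma_t}\mathcal Pa\ .\tag{6}$$

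Let $\mathcal B$ be the smallest algebra of densities which contains $1$ and is stable under $\mathcal E$. It has countable dimension, its elements do not involve $p$, and it is generated by $1$ and $\mathcal E(\mathcal B)$.

Let $f$ and $u_1,\dots,u_N$ be as in Theorem 2. Fix $t_0>0$ so small that $f$ is smooth on no subinterval of $T=\,]0,t_0[$ and Proposition 3 applies to all the sets $\Sigma_t^i=\{u_i=t\}$, $t\in T$.

**PROPOSITION 4.** - *Given $c_1,\dots,c_N\in\mathbf R$, put $[a](t)=\sum_ic_i\int_{\Sigma^i_t}a$. Let $\mathcal N$ be the space of densities $a$ with $[a]=0$ on $T$.*

*(a) If $a\in\mathcal N$, then $\mathcal Pa\in\mathcal N$ and $\{\psi(p),a\}\in\mathcal N$ for every $\psi$.*

*(b) If $p^{-1/2}\in\mathcal N$, then $\psi(p)b\in\mathcal N$ for every $\psi$ and every $b\in\mathcal B$.*

PROOF. Let $a\in\mathcal N$. By (6), $[\{\sqrt{2p},a\}]=f\,[\mathcal Pa]$. Suppose that $[\mathcal Pa]$ has no zero in some open interval $I$. If all the functions $[b]$, with $b$ a density, are $C^j$ on $I$, then so is $f$. By (6), they are then all $C^{j+1}$. Thus $f\in C^\infty(I)$, which is excluded. Hence $\mathcal Pa$ and $\{\sqrt p,a\}$ belong to $\mathcal N$.

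By (5) and induction, $\{p^{1/2-j},a\}\in\mathcal N$ for all $j\ge0$ and all $a\in\mathcal N$. The powers $p^{1/2-j}$ span a dense subspace of $C^1$ on each compact subinterval of $]0,+\infty[$, and (a) follows.

In (b), applying $\mathcal P$ repeatedly gives $p^{-1/2-j}\in\mathcal N$, and so $\psi(p)\in\mathcal N$ by density. Put
$$\mathcal L=\{a\in\mathcal N:\{a,c\}\in\mathcal N\text{ for all }c\in\mathcal N\}\ .$$
This space contains every $\psi(p)$ by (a), and it is closed under brackets by (4).

Let $\mathcal G$ be the space of densities $b$ not involving $p$ such that $\psi(p)b\in\mathcal L$ for all $\psi$. Then $1\in\mathcal G$. For $b,c\in\mathcal G$ we have $\{\psi(p)b,c\}=\psi'(p)\,b\,\mathcal Ec$, so $b\,\mathcal Ec\in\mathcal G$. The algebra generated by $1$ and $\mathcal E(\mathcal G)$ therefore lies in $\mathcal G$. Hence it is stable under $\mathcal E$, and it contains $\mathcal B$. △

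For $b\in\mathcal B$, write $D_bV$ for the variation of $b$ under the normal speed $V$. Thus $D_b$ is a linear differential operator on $\Sigma$, and $\mathcal Eb=D_b^*1+Hb$. In the next proposition, all operators are those of $\Sigma$.

**PROPOSITION 5.** - *(a) If $b\in\mathcal B$, then $D_b1\in\mathcal B$. In particular, $\mathrm{tr}\,A^j\in\mathcal B$ for all $j$.*

*(b) If $\ell$ is a power of $2$, there is $w_\ell\in\mathcal B$ such that $D_{w_\ell}-\Delta^\ell$ has order at most $2\ell-2$.*

*(c) If $\theta\in\mathcal B$ and $\ell$ is a sufficiently large power of $2$, then $|\nabla\theta|^{2\ell}$ and $\mathrm{div}(|\nabla\theta|^{2\ell-2}\nabla\theta)$ belong to $\mathcal B$.*

PROOF. Let $w=\mathcal Eb$. The mixed second derivative at $0$ of $\int b$ along the hypersurfaces $x+(\varepsilon_1V_1+\varepsilon_2V_2)\nu$ is $\int V_2(D_wV_1+HwV_1)$. Hence $D_w$ is formally self-adjoint, and $D_w1=\mathcal Ew-Hw\in\mathcal B$, since $H=\mathcal E1$. As $b\mapsto D_b1$ is a derivation, it preserves $\mathcal B$. It sends $\mathrm{tr}\,A^j$ to $-j\,\mathrm{tr}\,A^{j+1}$, and (a) is proved.

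Put $w_1=-H$ and
$$w_{2\ell}=\tfrac12\mathcal E(w_\ell^2)=D_{w_\ell}w_\ell+\tfrac12Hw_\ell^2\ .$$
Give $\nabla^jA$ the weight $j+1$. We claim that $w_\ell$ has weight $2\ell-1$ and equals $-\Delta^{\ell-1}H$ plus terms at least quadratic in $A$ and its derivatives.

Assume this for $\ell$. Then $D_{w_\ell}V$ is $\Delta^\ell V$ plus contractions of $\nabla^iV$, $i<2\ell$, with tensors of weight $2\ell-i$, each of which contains $A$. This gives the claim for $2\ell$. Moreover, $D_{w_\ell}-\Delta^\ell$ is real, self-adjoint and of order at most $2\ell-1$. Such an operator cannot have odd order, and (b) follows.

For (c), let $\phi$ be a polynomial. Then $\mathcal B$ contains
$$\mathcal E(\phi(\theta)w_\ell)=D_{w_\ell}\phi(\theta)+D_\theta^*(\phi'(\theta)w_\ell)+H\phi(\theta)w_\ell=\sum_j\phi^{(j)}(\theta)\,a_j\ ,$$
where the densities $a_j$ do not depend on $\phi$. Taking $\phi(\theta)=1,\theta,\theta^2,\dots$ in turn, we get $a_j\in\mathcal B$ for all $j$. If $D_\theta$ has order at most $2\ell-3$, only $\Delta^\ell\phi(\theta)$ contributes to $a_{2\ell}$ and $a_{2\ell-1}$. Induction on the power of $\Delta$ gives
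$$a_{2\ell}=|\nabla\theta|^{2\ell}\ ,\qquad a_{2\ell-1}=\ell\,\mathrm{div}(|\nabla\theta|^{2\ell-2}\nabla\theta)\ ,$$
which proves (c). △

The dimension enters through the next proposition, which is related to the work of Gromoll and Grove [8] on metric foliations. Its proof uses averaging over fibres, as in [10], O'Neill's curvature formula [15], and the following theorem of É. Cartan (see [5], Chapter 3).

**THEOREM A.** - *Let $K$ be a compact connected hypersurface with constant principal curvatures in a round sphere of dimension at most $4$. According as it has one, two or three distinct principal curvatures, $K$ is a round sphere, a product of two round spheres, or congruent to an orbit of $SO(3)$ acting by conjugation on the traceless symmetric $3\times3$ matrices.*

**PROPOSITION 6.** - *Let $U,\tilde U\subset\mathbf R^n$ be open. Let $\Pi:U\to B$ and $\tilde\Pi:\tilde U\to B$ be smooth proper submersions onto a connected manifold, with connected fibres of dimension $k<n$. Assume that, for each $h\in C^\infty(B)$, the functions $\Delta(h\circ\Pi)$ and $\Delta(h\circ\tilde\Pi)$ are pull-backs of the same function on $B$.*

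*If $k\le1$ or $n\le5$, there is a rigid motion $R$ such that $\tilde\Pi\circ R=\Pi$ on a nonempty open set.*

PROOF. Since $2|\nabla v|^2=\Delta v^2-2v\Delta v$, one metric $g_B$ makes both maps Riemannian submersions. Comparing the first-order terms of the Laplacians, we see that the mean curvature vectors of the fibres are horizontal lifts of one vector field on $B$. By the first variation formula, horizontal transport along a curve of $B$ has a Jacobian which is constant on the fibre and is the same for $\Pi$ and $\tilde\Pi$.

If $k=0$, then $\tilde\Pi^{-1}\circ\Pi$ is a local isometry of $\mathbf R^n$, hence a rigid motion.

Let $k=1$, and let $L$ be the length of the fibres of $\Pi$. By the property of horizontal transport, the Euclidean metric of $U$ has locally the form $g_B+L^2(d\vartheta+\omega)^2$, with $\omega$ a $1$-form on $B$. The fibre lengths for $\tilde\Pi$ are a constant multiple of $L$. After rescaling $\tilde\vartheta$, the metric of $\tilde U$ is therefore $g_B+L^2(d\tilde\vartheta+\tilde\omega)^2$.

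By O'Neill's formula, the sectional curvature of $B$ on an orthonormal pair $\xi,\eta$ equals both $\frac34L^2d\omega(\xi,\eta)^2$ and $\frac34L^2d\tilde\omega(\xi,\eta)^2$. So $d\tilde\omega=\pm d\omega$ at each point, and one sign holds throughout some ball. There $\tilde\omega=\pm\omega+d\chi$, and $\tilde\vartheta=\pm\vartheta-\chi$ defines the required local isometry.

From now on, $k\ge2$ and $n\le5$. Let $K$ be the fibre of $\Pi$ over a point $b$. For $\xi\in T_bB$, write $\xi(x)$ for its horizontal lift at $x\in K$. Geodesics of $B$ lift to straight segments. So, for small $\xi$, the map $x\mapsto x+\xi(x)$ carries $K$ onto the fibre over $\exp\xi$, with constant Jacobian $j(\xi)$.

*The fibres lie on concentric spheres.* Let $h\in C^\infty(B)$ be the mean of $|x|^2$ over the fibres, and put $v=h\circ\Pi$. The function $|x|^2-v$ is orthogonal to $\Delta(\chi\circ\Pi)$ for each $\chi\in C_c^\infty(B)$, and its Laplacian is constant on fibres. Hence $\Delta v=2n$.

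Since $h(\exp t\xi)$ is the mean of $|x+t\xi(x)|^2$ over $K$, and $b$ is arbitrary, the Hessian of $h$ is $2g_B$. So $|\nabla v|^2-4v$ is constant, and Bochner's formula gives $|D^2v|^2=4n$. Together with $\Delta v=2n$, this forces $D^2v=2I$. After a translation, $K$ thus lies on a sphere centred at $0$, and $\xi_0=x/|x|$ is a horizontal lift.

*The lifts are parallel in the normal bundle of $K$.* This is clear for $\xi_0$, and hence for all lifts if $n-k\le2$. The remaining case is $n=5$, $k=2$. Complete $\xi_0$ to an orthonormal frame of lifts $\xi_0,\xi_1,\xi_2$. Along $K$ we have
$$d\xi_1=S^1+\alpha\,\xi_2\ ,\qquad d\xi_2=S^2-\alpha\,\xi_1\ ,$$
where $S^1,S^2$ are symmetric endomorphisms of $TK$ and $\alpha$ is a $1$-form. By O'Neill's formula, $3|\alpha|^2$ is a sectional curvature of $B$ at $b$, so $|\alpha|$ is constant.

Suppose that $\alpha\ne0$. Since $K$ is orientable, it has an orthonormal frame $e_1,e_2$, with dual frame $e^1,e^2$, such that $\alpha=|\alpha|e^1$. For $S=S^i$ we compute
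$$j(t\xi_i)^2=(1+t\,\mathrm{tr}\,S+t^2\det S)^2+t^2|\alpha|^2\big((1+tS_{22})^2+t^2S_{12}^2\big)\ .$$
The coefficients of $t$, $t^2$, $t^3$ show in turn that $\mathrm{tr}\,S$, $\det S$ and $S_{22}$ are constant on $K$. Hence all entries of $S^1$ and $S^2$ are constant.

By the Gauss equation, $K$ has constant curvature, which is zero by the Gauss-Bonnet theorem. By the Ricci equation, $d\alpha$ is a constant multiple of the area form, so it is zero by Stokes' theorem. Thus the integral curves of $e_1$ are geodesics, and $\beta=\mathrm{div}\,e_1$ satisfies $e_1\beta=-\beta^2$. Evaluating at the extrema of $\beta$, we get $\beta=0$. So $e_1$ and $e_2$ are parallel on $K$.

The orthogonal matrix $\Theta=(\xi_0,\xi_1,\xi_2,e_1,e_2)$ therefore satisfies $d\Theta=\Theta(M_1e^1+M_2e^2)$, with constant skew-symmetric $M_1,M_2$. These commute, because $de^1=de^2=0$. Having odd size, they have a common null vector. So some constant vector $z\ne0$ has constant components in the frame $\Theta$.

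Since $\langle z,x\rangle$ is constant on $K$, the vector $z$ is normal to $K$, say $z=z_0\xi_0+z_1\xi_1+z_2\xi_2$. The normal part of $dz=0$ gives $z_1=z_2=0$. Then $\xi_0$ is constant on $K$, which is absurd. So $\alpha=0$.

*Conclusion.* The same arguments apply to the fibre $\tilde K$ of $\tilde\Pi$ over $b$. The shape operators of each fibre now commute, so
$$j(\xi)=\prod_{i=1}^k(1+\langle\eta_i,\xi\rangle)\ ,\qquad\eta_i\in T_bB\ .$$
By unique factorization, the numbers $\langle\eta_i,\xi\rangle$ are the eigenvalues of $d\xi$ at every point of $K$ and of $\tilde K$.

A vector orthogonal to all the $\eta_i$ has a constant lift. In particular, $K$ lies in a hyperplane when $n=5$ and $k=2$. So in all cases $K$ is a round sphere or is covered by Theorem A. Its type is given by the number of distinct $\eta_i$, and is therefore that of $\tilde K$.

It suffices to find a rigid motion $R$ carrying $K$ to $\tilde K$ and each lift to the corresponding lift. Indeed, we then have $\tilde\Pi(R(x+\xi(x)))=\exp\xi=\Pi(x+\xi(x))$ for small $\xi$.

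For a sphere or a product of spheres, the factors have radii $1/|\eta_i|$ and dimensions equal to the multiplicities of the $\eta_i$. The lift of $\eta_i$ is the outward radial field of length $|\eta_i|$ on its factor, and lifts orthogonal to these are constant. So $R$ exists.

In the third case, we may assume that $K$ and $\tilde K$ are the orbits of diagonal matrices $x$ and $\tilde x$. At both points, the normal plane consists of the traceless diagonal matrices. The polynomial $j$ vanishes at $\xi$ exactly when $x+\xi(x)$ has two equal diagonal entries. Thus the isometry $x+\xi(x)\mapsto\tilde x+\xi(\tilde x)$ of this plane preserves the union of the three lines on which two entries agree. Up to sign, it is therefore a permutation of the entries, and it extends to a rigid motion carrying orbits to orbits. This motion matches the lifts at $x$, hence everywhere, since they are parallel. △

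*Proof of Theorem 2.* Suppose that a non-trivial relation $\sum c_i\mu_{u_i}=0$ holds on $]0,\varepsilon[$. We may assume that all $c_i\ne0$ and that $t_0\le\varepsilon$. By the coarea formula, $p^{-1/2}\in\mathcal N$. We shall find two congruent $u_i$.

Let $m$ be the largest dimension of $\{db(x):b\in\mathcal B\}$, over all $i$, all $t\in T$ and all $x\in\Sigma_t^i$. If $n\ge6$, admissibility and Propositions 3 and 5(a) give $m\ge n-2$.

*Step 1.* We claim that, for all $b_1,\dots,b_m\in\mathcal B$,
$$db_1\wedge\dots\wedge db_m\wedge dp=0\quad\text{on every }\Sigma_t^i\ .\tag{7}$$
Take a power of two $\ell$ such that $2\ell$ exceeds the orders of the $D_{b_j}$. The form $\omega=db_1\wedge\dots\wedge db_m\wedge dw_\ell$ vanishes on every $\Sigma^i_t$, by the definition of $m$. Apply Proposition 4(a) twice to the density $|\omega|^2$, with all weights equal to $1$. Since $\omega=0$, we obtain
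$$0=\sum_i\int_{\Sigma^i_t}\{\psi(p),\{\psi(p),|\omega|^2\}\}=2\sum_i\int_{\Sigma_t^i}|\delta\omega|^2\ ,$$
where $\delta\omega$ is the variation of $\omega$ under the normal speed $\psi'(p)$.

So $\delta\omega=0$ for every $\psi$. Now $\delta\omega$ is linear in the derivatives of $\psi$. By Proposition 5(b), the coefficient of $\psi^{(2\ell+2)}(p)$ is $|dp|^{2\ell}\,db_1\wedge\dots\wedge db_m\wedge dp$. This proves (7).

*Step 2.* Fix $t$ and $\pi=(b_1,\dots,b_m)$ such that $\pi$ has rank $m$ somewhere on the disjoint union $\Sigma$ of the $\Sigma^i_t$. By Sard's theorem, $\pi(\Sigma)$ contains an open ball $O$ of regular values (a point, if $m=0$). The set $\pi^{-1}(O)$ has finitely many components $W_a$, each fibred over $O$ with compact connected fibres.

Let $\Phi:\Sigma\to\mathbf R^{\mathbf N}$ have as components $p$ and a basis of $\mathcal B$. By (7) and the maximality of $m$, we have $\Phi=\Phi_a\circ\pi$ on $W_a$, with $\Phi_a$ continuous.

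Let $\Sigma^\pm$ be the union of the $\Sigma^i_t$ with $\pm c_i>0$, endowed with the measures $|c_i|d\sigma$. By Proposition 4(b) and the Stone-Weierstrass theorem, these two measures have the same image under $\Phi$. Comparing supports, we get $\Phi(\Sigma^+)=\Phi(\Sigma^-)$.

Since $\Phi$ determines $\pi$, the ball $O$ is covered by the finitely many closed sets $\{\Phi_a=\Phi_{a'}\}$ with $W_a\subset\Sigma^+$ and $W_{a'}\subset\Sigma^-$. One of them has interior points. After shrinking $O$, we thus have components $W\subset\Sigma^i_t$ and $\tilde W\subset\Sigma^j_t$ of $\pi^{-1}(O)$, with $i\ne j$, on which $p$ and every $b\in\mathcal B$ are the same functions of $\pi$.

*Step 3.* For small $s_0>0$, put
$$U=\{x+s\nu(x):x\in W,\ |s|<s_0\}\ ,\qquad B=O\times\,]-s_0,s_0[\ ,$$
and $\Pi(x+s\nu(x))=(\pi(x),s)$. Define $\tilde U$ and $\tilde\Pi$ in the same way from $\tilde W$. Call a smooth function on the disjoint union of $U$ and $\tilde U$ *common* if it is the pull-back of one function on $B$.

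For $b\in\mathcal B$, let $\hat b$ be the function obtained by evaluating $b$ on the parallel hypersurfaces $s=\mathrm{const}$. These have metric $(I+sA)^2$ and shape operator $A(I+sA)^{-1}$, so $\hat b$ is rational in $s$. By Proposition 5(a), its Taylor coefficients at $s=0$ belong to $\mathcal B$. Hence $\hat b$ is common. After shrinking $B$, the functions $\hat b_1,\dots,\hat b_m,s$ are coordinates on it.

Let $\nabla_s$, $\mathrm{div}_s$ and $\Delta_s$ be the operators of the parallel hypersurfaces, and let $\theta$ be a non-trivial linear combination of $b_1,\dots,b_m$. The function $Q=|\nabla_s\hat\theta|^2$ is positive. By Proposition 5(c), $Q^\ell$ is common for some $\ell$, so $Q$ is common. By polarization and the chain rule, $\langle\nabla_sh_1,\nabla_sh_2\rangle$ is common whenever $h_1$ and $h_2$ are.

Since $\mathrm{div}_s(Q^{\ell-1}\nabla_s\hat\theta)$ is common too, so is $\Delta_s\hat\theta$. Hence $\Delta_s$ preserves common functions. The same is then true of the Euclidean Laplacian $\partial_s^2+\hat H\partial_s+\Delta_s$.

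*Step 4.* The fibres have dimension $n-1-m$, which is at most $1$ if $n\ge6$. Proposition 6 gives a rigid motion $R$ with $\tilde\Pi\circ R=\Pi$ on an open set. There $R$ preserves $s$, and so it carries normal lines to normal lines. Following these lines to $s=0$, we see that $R$ maps an open piece of $W$ into $\tilde W$ and preserves $\nu$ and $\pi$, hence also $p$.

Thus $u_i$ and $u_j\circ R$ have the same value and the same gradient on this piece. Their difference $v$ satisfies $|\Delta v|\le\mathrm{Lip}(f)|v|$. By unique continuation from Cauchy data, they agree on a component $C$ of $\Omega_i\cap R^{-1}(\Omega_j)$.

At each point of $\partial C$ one of the two functions vanishes, so both do. Since they are positive in their domains, $\partial C$ meets neither domain. Hence $C=\Omega_i=R^{-1}(\Omega_j)$, and $u_i$ is congruent to $u_j$. This contradicts the hypothesis. △

## 4. A counterexample

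The bound $n\le 5$ is optimal.

**THEOREM 3.** - *For each $n\ge6$ there exist a domain $\Omega\subset\mathbf R^n$, an open set $\mathcal U\subset E_0^+$ meeting $E_\infty$, and a nonempty open interval $I$ with the following property. For all $f\in\mathcal U$ and $r\in I$, the set $M(f,r)$ contains two non-congruent functions with the same multiplier.*

PROOF. We use the group action behind Cartan's isoparametric family with four principal curvatures in $S^5$ (see [5]). Its orbit space has a symmetry which comes from no rigid motion.

Write the points of $\mathbf R^n$ as $(x,z)$, where $x$ is a real $2\times3$ matrix and $z\in\mathbf R^{n-6}$. The group $G=SO(2)\times SO(3)$ acts on $x$ by left and right multiplication. Its orbits are labelled by $z$ and by the singular values
$$(s_1,s_2)=\varrho(\cos\vartheta,\sin\vartheta)\ ,\qquad0\le\vartheta\le\pi/4\ .$$
The diagonal matrices meet the orbits orthogonally. So the length of the gradient of an invariant function can be computed in the variables $(s_1,s_2,z)$. In these variables, the image of Lebesgue measure has density proportional to
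$$s_1s_2(s_1^2-s_2^2)=\tfrac14\varrho^4\sin4\vartheta\ .$$

The reflection $\vartheta\mapsto\pi/4-\vartheta$ preserves this density. It induces an involution $*$ on invariant sets and functions, which preserves distribution functions and Dirichlet integrals. Approximating by invariant test functions, we see that $*$ maps the invariant part of $W_0^{1,2}(\Omega)$ isometrically onto that of $W^{1,2}_0(\Omega^*)$.

Consider the arc $\{\varrho=1,\ z=0\}$ in the orbit space. The orbit at its end $\vartheta=0$ is $(S^1\times S^2)/\pm1$, whose fundamental group is infinite. The orbit at $\vartheta=\pi/4$ is homeomorphic to $SO(3)$. Let $\Omega_1$ and $\Omega_2=\Omega_1^*$ be tubular neighbourhoods of these two orbits, with the same small radius. They are domains with disjoint closures, and they are not homeomorphic.

Put $\Omega_0=\Omega_1\cup\Omega_2$. Join the two tubes by an invariant channel lying over the $\varepsilon$-neighbourhood of the arc, so as to obtain a domain $\Omega^\varepsilon\supset\Omega_0$ with $(\Omega^\varepsilon)^*=\Omega^\varepsilon$. As $\varepsilon\to0$, weak limits of elements of $W^{1,2}_0(\Omega^\varepsilon)$ vanish almost everywhere outside $\Omega_0$, and so belong to $W_0^{1,2}(\Omega_0)$.

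Let $\lambda_1$ be the first Dirichlet eigenvalue of $\Omega_0$. Let $\Lambda$ be the minimum of the Rayleigh quotient on $\Omega_0$ among functions with zero $G$-average. All first eigenfunctions are invariant, so $\Lambda>\lambda_1$. Choose $\delta>0$ with $(1+\delta)\lambda_1<\Lambda$, and put
$$f_0(t)=t+\frac{\delta t^2}{1+t}\ ,\qquad F_0(t)=\int_0^tf_0\ .$$
Then $\mathrm{Lip}(f_0)\le1+\delta$. For $t>0$, we have $tf_0(t)\ge2F_0(t)\ge t^2$, and $F_0(t)/t^2$ is strictly increasing.

We claim that, for some small $\varepsilon$, the theorem holds with $\Omega=\Omega^\varepsilon$, $I=\,]1-\varepsilon,1+\varepsilon[$ and $\mathcal U=\{f\in E_0^+:\|f-f_0\|_{E_0}<\varepsilon\}$. Note that $f_0+\varepsilon/2\in\mathcal U\cap E_\infty$.

If not, there are $\varepsilon_j\to0$, $f_j\to f_0$ and $r_j\to1$ for which the conclusion fails. Choose a maximum $u_j\in M(f_j,r_j)$ on $\Omega^{\varepsilon_j}$. Along a subsequence, $u_j$ converges weakly and in $L^2$ to some $u\ge0$ which maximizes $J_{f_0}$ on the unit ball of $W_0^{1,2}(\Omega_0)$. Comparison with a first eigenfunction gives $2J_{f_0}(u)\ge1/\lambda_1$. Hence
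$$\lim_j\lambda(u_j)=\Big(\int f_0(u)u\Big)^{-1}\le\lambda_1\ .$$

If the restrictions $u^1,u^2$ of $u$ to the two tubes were both non-zero, we would have
$$J_{f_0}(u)<\sum_{a=1}^2\|u^a\|^2J_{f_0}\big(u^a/\|u^a\|\big)\le J_{f_0}(u)\ .$$
So $u$ vanishes on one tube. Since it solves the limit equation, it is positive on the other.

Let $\bar u_j$ be the $G$-average of $u_j$, and put $v_j=u_j-\bar u_j$. As $v_j$ is orthogonal to invariant functions,
$$\|v_j\|^2=\lambda(u_j)\int\big(f_j(u_j)-f_j(\bar u_j)\big)v_j\le\lambda(u_j)\,\mathrm{Lip}(f_j)\int v_j^2\ .$$
If $v_j\ne0$ for infinitely many $j$, we normalize in $L^2$ and pass to the limit, obtaining $\Lambda\le(1+\delta)\lambda_1$. So $u_j$ is invariant for large $j$.

Then $u_j^*$ is a maximum with the same multiplier as $u_j$. By our assumption, $u_j^*=u_j\circ R_j$ for rigid motions $R_j$ preserving $\Omega^{\varepsilon_j}$. Passing to a further subsequence, we get $u^*=u\circ R$ for a rigid motion $R$. This makes $\Omega_1$ and $\Omega_2$ congruent, a contradiction. △

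## 5. An application

We now display the domain in the notation. The number $\gamma_{\Omega,f}(r)$ is the best constant $C$ in the inequality $J_f(u)\le C$ for $\|u\|^2\le r$. It is a nonlinear counterpart of the first eigenvalue.

The whole linear spectrum does not determine a plane polygon [7]. A domain can be recovered if the interaction coefficients of all its modes are also given [21]. The next result uses best constants only.

**THEOREM 4.** - *Let $0\le k\le\infty$.*

*(i) Let $\Omega_1,\Omega_2\subset\mathbf R^n$ be admissible domains (any domains, if $n\le5$), and let $r>0$. If $\gamma_{\Omega_1,f}(r)=\gamma_{\Omega_2,f}(r)$ for all $f$ in a nonempty open subset of $E_k^+$, then $\Omega_1$ and $\Omega_2$ are congruent.*

*(ii) For each $n\ge6$ there are two non-homeomorphic domains in $\mathbf R^n$ for which this equality holds for all $f$ in a nonempty open subset of $E_k^+$ and all $r$ in an interval $]0,r_0[$.*

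PROOF. (i) Fix $f$ in the open set. For a suitable $q$, the equality holds for $f+g$ whenever $g\in C_c^\infty(]0,1[)$ is small in $C^q$. By continuity, it holds for all $g$ in an open ball of $Y_q$.

On this ball, $g\mapsto\gamma_{\Omega_1,f+g}(r)$ is convex and continuous. By Mazur's theorem and (1), it is Gâteaux differentiable at some $g$ for which $f+g$ is rough. Let $u_1$ and $u_2$ be corresponding maxima on $\Omega_1$ and $\Omega_2$.

The linear functionals $h\mapsto J_h(u_1)$ and $h\mapsto J_h(u_2)$ are both subgradients at $g$, so they coincide. By (3), $|\Omega_1|-\mu_{u_1}=|\Omega_2|-\mu_{u_2}$ on $]0,1[$. Letting $t\to0$, we get $|\Omega_1|=|\Omega_2|$, and hence $\mu_{u_1}=\mu_{u_2}$ there.

Rescaling as in the proof of Theorem 1 and applying Theorem 2, we find that $\sqrt{\lambda(u_1)}\,\Omega_1$ and $\sqrt{\lambda(u_2)}\,\Omega_2$ are congruent. Their volumes give $\lambda(u_1)=\lambda(u_2)$, and (i) follows.

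(ii) Take the tubes $\Omega_1$ and $\Omega_2$ of Section 4. On either tube, let $L>0$ be a Lipschitz constant of $J_f'$. A global minimum $u$ of $\frac L2\|\cdot\|^2-J_f$ satisfies $L\|u\|=\|J_f'(u)\|\ge\|J_f'(0)\|-L\|u\|$. So Theorem 1 of [16] shows that the spherical maximum is unique when $\sqrt r<\|J_f'(0)\|/(2L)$. This bound is locally uniform in $f\in E_k^+$.

A unique maximum is $G$-invariant. The involution $*$ carries it to a function on the other tube with the same norm and the same value of $J_f$. Hence $\gamma_{\Omega_1,f}(r)=\gamma_{\Omega_2,f}(r)$. △
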